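\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ds}{\delta}
\newcommand{\db}{\bar{\delta}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TAL}{T_{\mathrm{AL}}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\vc}{\mathrm{vc}}

\title{Length-based objectives for hierarchical clustering:\\
a constant-factor approximation\\ and the worst case of average linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A length-based objective, in the sense of Roch, charges each merge of a hierarchical clustering an estimate of its height. The principal example uses the average dissimilarity between the merged clusters, and average linkage is its greedy algorithm. The best approximation ratio known for it on $n$-point metrics was $O(\log^2 n)$. We show that, on every metric, the optimum is given up to an absolute constant by an explicit sum of nearest-neighbor distances, and we obtain a constant-factor approximation in time $O(n^2)$. The same hierarchy is a constant-factor approximation for every height estimate between the median and a fixed power mean. We also prove that the worst-case ratio of average linkage on metrics is $\Theta(\log\log n)$. Finally, unless $\mathrm{P}=\mathrm{NP}$, the principal objective has no approximation scheme on metrics and no $n^{1-\varepsilon}$-approximation on general dissimilarities.
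\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background}
Since the work of Dasgupta~\cite{Das16}, hierarchical clustering has been widely studied as an optimization problem. One would like an objective that tells good hierarchies from bad ones, can be optimized to good accuracy, and accounts for the success of methods such as average linkage. These goals have been hard to reconcile. For the dissimilarity version of Dasgupta's objective~\cite{CKMM19}, the worst-case ratio of average linkage is no better than that of a random hierarchy~\cite{CCN19}, and on metric inputs \emph{every} hierarchy is within a factor $2$ of the optimum~\cite{WM20}.

Roch~\cite{Roc22} proposed a different class of objectives, modeled on minimum evolution in phylogenetics. He proved that they are minimized by the correct hierarchy on ultrametrics, and he interpreted the classical linkage methods as greedy algorithms for them. This leaves two basic questions. How well can these objectives be optimized? And how good is the greedy algorithm?

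The closest earlier work is by Moulton, Spillner and Wu~\cite{MSW18}. They had identified the objective behind average linkage, and called it (up to a factor $2$) the normalized equidistant minimum evolution score of a binary tree. They showed that minimizing it is NP-hard even on metrics, gave an $O(\log^2 n)$-approximation for metrics, and showed that average linkage can lose a factor $\Omega(n)$ on general dissimilarities. Here we answer both questions for this objective on metrics, up to constant factors. Our answer to the first also covers a wide range of other length-based objectives.

\paragraph{Definitions and main results}
Let $L=\{1,\ldots,n\}$ with $n\ge2$. A \emph{dissimilarity} is a symmetric function $\ds$ on $L\times L$ that is zero on the diagonal and positive elsewhere. It is a \emph{metric} if it obeys the triangle inequality. A \emph{hierarchy} is a rooted binary tree $T$ with leaf set $L$. We identify each vertex of $T$ with its \emph{cluster}, the set of leaves below it. We write $S_T$ for the set of internal vertices and $s_-,s_+$ for the children of $s\in S_T$. We say that $\ds$ is an \emph{ultrametric associated to $T$} if $\ds(x,y)$ depends only on the lowest common ancestor of $x$ and $y$, and does not decrease as that ancestor moves toward the root.

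\begin{definition}[Length-based objective~\cite{Roc22}]
A \emph{length-based objective} is a function
\[
\Gamma(T)=\sum_{s\in S_T}\hat h(s),
\]
to be minimized, where $\hat h(s)$ is determined by the subtree rooted at $s$ and by the values of $\ds$ on $s_-\times s_+$, and lies between the smallest and the largest of these values.
\end{definition}

For nonempty $A,B\subseteq L$, not necessarily disjoint, and $p>0$, let
\[
M_p(A,B)=\Bigg(\frac1{|A||B|}\sum_{x\in A,\,y\in B}\ds(x,y)^p\Bigg)^{1/p},
\qquad \db(A,B)=M_1(A,B).
\]
Let $\med(A,B)$ be the least $t$ such that more than half of the pairs in $A\times B$ have dissimilarity at most $t$.\footnote{The convention that averages the two middle values changes this by a factor of at most $2$.} At least half of the pairs have dissimilarity at least $\med(A,B)$, so $\med\le 2^{1/p}M_p$. The choices $\hat h(s)=M_p(s_-,s_+)$ and $\hat h(s)=\med(s_-,s_+)$ define objectives $\Gamma_p$ and $\Gamma_\med$. The objective behind average linkage is
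\[
\Gamma_1(T)=\sum_{s\in S_T}\db(s_-,s_+),
\]
and we denote its minimum by $\OPT$.

\begin{definition}[Central objective]
A length-based objective is \emph{central} if there are constants $c,p\in[1,\infty)$ such that, on all inputs,
\[
c^{-1}\,\med(s_-,s_+)\le\hat h(s)\le c\,M_p(s_-,s_+).
\]
\end{definition}

\noindent This includes the mean and the median, which arise in~\cite{Roc22} as maximum likelihood estimates under Gaussian and Laplace noise. It also includes each power mean of order $0<p<\infty$ and, by Markov's inequality, each quantile of order in $(1/2,1)$. On metrics, the optima of all these objectives turn out to be governed by one quantity, which does not refer to any tree.

\begin{definition}[Nearest-neighbor length]
Let $r_1(x)\le\cdots\le r_{n-1}(x)$ be the dissimilarities from $x$ to the other points. The \emph{nearest-neighbor length} of $\ds$ is
\[
\Lambda=\sum_{x\in L}\sum_{k=1}^{n-1}\frac{r_k(x)}{k(k+1)}.
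\]
\end{definition}

\begin{theorem}[Constant-factor approximation]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every dissimilarity and every hierarchy $T$, we have $\Gamma_1(T)\ge\Lambda$. Equality holds if $\ds$ is an ultrametric associated to $T$.
\item[(b)] For every metric and every hierarchy $T$, we have $\Gamma_\med(T)\ge\Lambda/40$.
\item[(c)] Given a metric, a deterministic algorithm computes in time $O(n^2)$ a hierarchy $T^*$ such that $\Gamma_p(T^*)\le 2^{17}p\,\Lambda$ for all $p\in[1,\infty)$.
\end{enumerate}
Hence, on metrics, every central objective has optimum $\Theta(\Lambda)$, and $T^*$ is a constant-factor approximation for each of them.
\end{theorem}

\emph{Average linkage} starts from singletons and repeatedly joins two clusters $A,B$ that minimize $\db(A,B)$. Let $\TAL$ be its output, with ties broken arbitrarily. We bound its cost in terms of the \emph{expansion constant}~\cite{KR02}
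\[
\kappa=\max_{x\in L,\ t>0}\frac{|B(x,2t)|}{|B(x,t)|},
\qquad\text{where } B(x,t)=\{y\in L:\ds(x,y)\le t\}.
\]
Note that $2\le\kappa\le n$ always.

\begin{theorem}[Average linkage]\label{thm:al}
For every metric,
\[
\Gamma_1(\TAL)\le 435\,\ln(8\ln\kappa)\,\OPT .
\]
For every $n\ge4$, there are $n$ points on the real line for which every execution has
\[
\Gamma_1(\TAL)\ge\tfrac1{14}\lfloor\log_2\log_2 n\rfloor\,\OPT .
\]
So the approximation ratio of average linkage on metrics is $\Theta(\log\log n)$.
\end{theorem}

\noindent In contrast, a random hierarchy, single linkage and recursive sparsest cut all lose a factor $\Omega(n/\log n)$ on the line (see Section~\ref{sec:motivation}). Thus $\Gamma_1$ sharply separates average linkage from these methods.

The constants in Theorems~\ref{thm:main} and~\ref{thm:al} are large, and we have not tried to optimize them. Our last result shows that some constant loss is unavoidable, and that the triangle inequality cannot be dropped.

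\begin{theorem}[Hardness]\label{thm:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that $\Gamma_1$ has no polynomial-time $(1+\gamma)$-approximation on metrics.
\item[(b)] For every $\varepsilon\in(0,1)$, $\Gamma_1$ has no polynomial-time $n^{1-\varepsilon}$-approximation on general dissimilarities.
\end{enumerate}
\end{theorem}

\noindent The exponent in (b) is matched by a random hierarchy. Indeed, let $\Sigma$ be the sum of $\ds$ over unordered pairs. Labeling the leaves of a fixed tree at random gives expected cost $2\Sigma/n$, while $\OPT\ge4\Sigma/n^2$ because $|s_-||s_+|\le n^2/4$.

\paragraph{Organization}
Section~\ref{sec:motivation} explains where $\Lambda$ comes from, proves Theorem~\ref{thm:main}(a), describes the algorithm and discusses further related work. The rest of Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Theorems~\ref{thm:al} and~\ref{thm:hard} are proved in Sections~\ref{sec:al} and~\ref{sec:hard}.

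\section{Motivation}
\label{sec:motivation}

\paragraph{Random spanning trees}
It was observed in~\cite{MSW18} that $\Gamma_1(T)$ is the expected weight of the spanning tree formed by picking a uniform pair from $s_-\times s_+$ for each $s\in S_T$. So $\OPT$ is at least the weight of a minimum spanning tree. That bound can be off by a logarithmic factor, as for equally spaced points on the line. We get a better one by making all the choices from a single random order.

\begin{claim}[Lower bound for the mean]\label{claim:mean}
Theorem~\ref{thm:main}(a) holds.
\end{claim}
\begin{proof}
Order $L$ uniformly at random. For each $s\in S_T$, join the first point of $s_-$ to the first point of $s_+$. This pair is uniform in $s_-\times s_+$, so the expected total weight of these edges is $\Gamma_1(T)$. Each point $x$ other than the first point of $L$ is the later endpoint of exactly one edge, namely the edge of the lowest cluster $s\ni x$ in which $x$ is not first. That edge weighs at least the dissimilarity from $x$ to its nearest earlier point.

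Fix a list $y_1,\ldots,y_{n-1}$ of the other points with $\ds(x,y_k)=r_k(x)$. The least index of a point earlier than $x$ equals $k$ exactly when, among $x,y_1,\ldots,y_k$, the point $y_k$ comes first and $x$ comes second. This has probability $1/(k(k+1))$. Summing over $x$ and $k$ gives $\Gamma_1(T)\ge\Lambda$.

All points earlier than $x$ lie outside the child of $s$ that contains $x$. So, if $\ds$ is an ultrametric associated to $T$, the edge of $s$ joins $x$ to a nearest earlier point, and equality holds.
\end{proof}

In particular, this recovers the consistency of $\Gamma_1$ on ultrametrics~\cite{MSW18,Roc22}. We will also use an integral form of $\Lambda$. Let
\[
\Delta=\max\ds,\qquad N(t)=\sum_{x\in L}\frac1{|B(x,t)|}.
\]

\begin{claim}[Integral form]\label{claim:integral}
We have $\Lambda=\int_0^\Delta(N(t)-1)\,dt$. If $\ds$ is a metric, then $\int_0^\Delta N(t)\,dt\le2\Lambda$.
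\end{claim}
\begin{proof}
We have $r_k(x)>t$ if and only if $k\ge|B(x,t)|$, and $\sum_{k=b}^{n-1}\frac1{k(k+1)}=\frac1b-\frac1n$. This gives the identity. In the graph of pairs at distance at most $t$, the ball $B(x,t)$ lies in the component of $x$. So $N(t)$ is at least the number of components. By Kruskal's algorithm, $\Lambda$ is then at least the weight of a minimum spanning tree. For a metric this weight is at least $\Delta$, and the inequality follows.
\end{proof}

\paragraph{Greedy algorithms}
Consider the points $1,\ldots,n$ on the line. Splitting an interval of $k$ points into two intervals contributes $k/2$ to $\Gamma_1$, wherever the split is made. So repeated halving costs $O(n\log n)$, while the caterpillar that splits off the last point each time costs at least $n^2/4$. A tree with randomly labeled leaves has expected cost $(n^2-1)/3$.

Now move each point $i$ to $i+\varepsilon i^2$, with $\varepsilon>0$ sufficiently small. Single linkage returns the caterpillar, since the gaps increase. So does recursive sparsest cut, which splits each cluster so as to maximize $\db$ and is the other greedy algorithm for $\Gamma_1$ in~\cite{Roc22}. To see this, note that among sets of integers of a given size, exactly the intervals minimize the sum of internal distances. Before the perturbation, the optimal cuts of $\{1,\ldots,k\}$ are therefore the cuts into two intervals. The perturbation adds $\varepsilon k(2k+2a+3)/6$ to the value of the cut after position $a$, which favors $a=k-1$.

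Average linkage does much better, but it does not look at cluster sizes when choosing a merge. When a small cluster joins a large one, the union is concentrated near the large one, and so a sequence of merges with geometrically growing sizes can travel far at little cost. Failing to exploit this is what costs average linkage a factor $\log\log n$ in Claim~\ref{claim:line} below. Our algorithm lets sizes determine the order of the merges.

\begin{enumerate}
\item[0.] \textit{Smallest-first linkage}
\item[1.] Input: a metric $\ds$ on $L$. Each point starts as a cluster, with itself as center.
\item[2.] Until one cluster remains:
\begin{enumerate}
\item[a-] Take a cluster of minimum size. Call its center $v$ and call the cluster $A_v$.
\item[b-] Let $\pi(v)$ be a nearest point to $v$ among the centers of the other clusters.
\item[c-] Add $A_v$ to the cluster of $\pi(v)$, which keeps its center. We say that $v$ \emph{moves}.
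\end{enumerate}
\item[3.] Set $A_v=L$ for the last center $v$. Each $A_v$ is now partitioned into \emph{pieces}: the singleton $\{v\}$ and the sets $A_u$ with $\pi(u)=v$.
\item[4.] From the bottom up, \emph{assemble} each $A_v$: start from the hierarchies on its pieces, and repeatedly join two trees with the fewest leaves under a new root.
\item[5.] Output the hierarchy $T^*$ obtained on $L$.
\end{enumerate}
Ties are broken arbitrarily. Each iteration of Step 2 and each join of Step 4 takes time $O(n)$, so the total is $O(n^2)$. The algorithm accesses $\ds$ only through comparisons.

\paragraph{Further related work}
Dasgupta and Laber~\cite{DL24} and Laber and Batista~\cite{LB24} analyze the cohesion and separation of the individual $k$-clusterings produced by average linkage on metrics. The criteria of~\cite{LB24} also distinguish it from a random hierarchy, and one of their examples uses, like ours, points on the line with rapidly growing multiplicities. For the related balanced minimum evolution problem, Fiorini and Joret~\cite{FJ12} give a $2$-approximation on metrics and strong inapproximability in general. In that problem the minimum spanning tree is within a constant factor of the optimum. Reductions from coloring with padding points appear in both~\cite{FJ12} and~\cite{MSW18}.

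Several of our tools have classical sources. The proof of Claim~\ref{claim:mean} identifies $\Lambda$ as the expected weight of the sequential nearest-neighbor tree in random order, an object studied in geometric probability~\cite{Ste89}. The sum $N(t)$ is the Caro--Wei bound of the threshold graph (see~\cite{AS16}), and Claim~\ref{claim:integral} parallels the formula for minimum spanning trees used in~\cite{CRT05}. Aggregation in stages of geometrically growing size is familiar from network design~\cite{GMM00,GE05}, and Step 4 is Huffman's rule~\cite{Huf52}. Claim~\ref{claim:entropy} is a region-growing argument in the spirit of~\cite{Sey95}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Part (a) is Claim~\ref{claim:mean}. In this section and the next, $\ds$ is a metric. We begin with part (b). The idea is to place a majority of each cluster in a small ball, so that the balls of a parent and a child must meet.

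\begin{claim}[A common majority ball]\label{claim:majority}
Let $A,B\subseteq L$ be nonempty and let $m=\med(A,B)$. Some ball of radius $4m$ contains more than half of $A$ and more than half of $B$.
\end{claim}
\begin{proof}
Call a pair in $A\times B$ \emph{close} if its distance is at most $m$. More than half of the pairs are close. So there is $x\in A$ such that $B'=B\cap B(x,m)$ contains more than half of $B$. Suppose that $A'=A\setminus B(x,4m)$ contains at least half of $A$.

Write $U_X$ for the uniform distribution on $X$. Then $2U_A-U_{A'}$ and $2U_B-U_{B'}$ are probability distributions. Draw independently
\[
a\sim U_{A'},\qquad a'\sim2U_A-U_{A'},\qquad b\sim U_{B'},\qquad b'\sim2U_B-U_{B'}.
\]
The expected number of close pairs in the list $(a,b),(a,b'),(a',b'),(a',b)$ is four times the fraction of close pairs in $A\times B$, hence more than $2$. So for some outcome at least three of them are close. Either $(a,b)$ is close or the other three are, and in both cases $\ds(a,b)\le3m$. Then $\ds(x,a)\le4m$, contradicting $a\in A'$. Thus $B(x,4m)$ is the required ball.
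\end{proof}

\begin{claim}[Lower bound for the median]
Theorem~\ref{thm:main}(b) holds.
\end{claim}
\begin{proof}
Write $m(s)=\med(s_-,s_+)$. By Claim~\ref{claim:majority}, each $s\in S_T$ has a subset $H_s$ of diameter at most $8m(s)$ that contains more than half of each child of $s$, and hence more than half of $s$. Put $H_s=s$ for a leaf. Then $H_s\cap H_{s'}\ne\emptyset$ whenever $s'$ is a child of $s$. Chaining these sets along the path between two leaves gives $\Delta\le8\Gamma_\med(T)$.

Fix $x\in L$ and $1\le k\le n/2$. Let $s^1,\ldots,s^q$ be the successive proper ancestors of $x$, up to the first one of size at least $2k$. The set $H_{s^q}$ has at least $k+1$ points, so chaining gives
\[
r_k(x)\le8\sum_{i=1}^q m(s^i).
\]
A vertex $s$ appears in this sum only if $x$ lies in a child $A$ of $s$ with $|A|<2k$. For each child $A$,
\[
\sum_{x\in A}\ \sum_{k>|A|/2}\frac1{k(k+1)}\le2 .
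\]
Hence the terms of $\Lambda$ with $k\le n/2$ add up to at most $32\Gamma_\med(T)$. The terms with $k>n/2$ add up to at most $n\Delta(\frac2n-\frac1n)=\Delta\le8\Gamma_\med(T)$.
\end{proof}

We turn to part (c). For each point $v$ that moves in smallest-first linkage, let $\ell_v=\ds(v,\pi(v))$, and let
\[
W=\sum_v\ell_v .
\]
Since the moving cluster has minimum size, $|A_{\pi(v)}|\ge2|A_v|$. We first bound the cost of $T^*$ in terms of $W$, and then bound $W$ in terms of $\Lambda$.

\begin{claim}[Cost of the assembly]\label{claim:assembly}
For all $p\in[1,\infty)$, we have $\Gamma_p(T^*)\le6pW$.
\end{claim}
\begin{proof}
Let $s$ be a vertex created while assembling $A_v$, and let $A$ be a child of $s$. Then $A$ is a union of pieces of $A_v$. Iterating $\pi$ from a point $x\in A$ leads to $v$, and each point $u$ visited before $v$ satisfies $x\in A_u\subseteq A$. Therefore
\[
\ds(x,v)\le\sum_{u:\,A_u\subseteq A}\ell_u\,\mathbf 1\{x\in A_u\},
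\qquad\text{and so}\qquad
M_p(A,\{v\})\le\sum_{u:\,A_u\subseteq A}\ell_u\left(\frac{|A_u|}{|A|}\right)^{1/p}
\]
by Minkowski's inequality. Also $M_p(s_-,s_+)\le M_p(s_-,\{v\})+M_p(s_+,\{v\})$. Summing over $s$ gives
\begin{equation}\label{eq:assembly}
\Gamma_p(T^*)\le\sum_u\ell_u\sum_{A\supseteq A_u}\left(\frac{|A_u|}{|A|}\right)^{1/p},
\end{equation}
where $A$ runs over the vertices on the path from $A_u$ to the root of $T^*$.

Along this path, the size at least doubles in any three consecutive steps. Indeed, suppose first that two consecutive steps belong to the same assembly, with $X$ joined to $Y$ and later $X\cup Y$ joined to $Z$. Then $Z$ contains a tree that was available but not chosen when $X$ and $Y$ were joined, so $|Z|\ge|X|$. Otherwise the middle step is the only step of the path in its assembly. It then leads from some $A_w$ to $A_{\pi(w)}$, which at least doubles the size. So the inner sum in~\eqref{eq:assembly} is at most $3/(1-2^{-1/p})\le6p$.
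\end{proof}

For $j\ge0$, let $V_j$ be the set of points $v$ that move with $2^j\le|A_v|<2^{j+1}$. Their moves form \emph{stage $j$}, which may be empty. The minimum cluster size never decreases, so the stages occur in order. Define the \emph{drift}
\[
D_j(y)=\sum_{u\in V_0\cup\cdots\cup V_j}\ell_u\,\mathbf 1\{y\in A_u\}.
\]
Up to the end of stage $j$, the point $y$ is within distance $D_j(y)$ of the center of its current cluster. Moreover,
\begin{equation}\label{eq:drift}
\sum_{j\ge0}2^{-j}\sum_{y\in L}D_j(y)=\sum_{i\ge0}\sum_{u\in V_i}\ell_u\,|A_u|\,2^{1-i}\le4W.
\end{equation}

Let $f_j(x)$ be the least $t$ with $|B(x,t)|\ge34\cdot2^j$, and let $f_j(x)=\Delta$ if $34\cdot2^j>n$. This is nondecreasing in $j$, and $f_j(x)\le f_j(y)+\ds(x,y)$ for all $x,y$. For $0\le t<\Delta$, we have $f_j(x)>t$ if and only if $2^{-j}<34/|B(x,t)|$. Summing a geometric series and using Claim~\ref{claim:integral}, we get
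\begin{equation}\label{eq:radii}
\sum_{j\ge0}2^{-j}\sum_{y\in L}f_j(y)\le68\int_0^\Delta N(t)\,dt\le136\,\Lambda .
\end{equation}
Finally, set
\[
g_j=\sum_{v\in V_j}f_j(v),\qquad g=\sum_{j\ge0}g_j .
\]
We bound $g$ from both sides. The lower bound uses the fact that a move can be much longer than $f_j(v)$ only if many points near $v$ have drifted far.

\begin{claim}[Long moves force drift]\label{claim:outer}
We have $8g\ge3W$.
\end{claim}
\begin{proof}
Fix $j\ge0$ and $t\ge0$, and let $U=\{v\in V_j:f_j(v)\le t<\ell_v/2\}$. If $u,v\in U$ and $u$ moves before $v$, then $v$ is still a center when $u$ moves, so $\ds(u,v)\ge\ell_u>2t$. The balls $B(v,t)$, $v\in U$, are therefore disjoint.

Let $v\in U$. Since $f_j(v)\le t<\Delta$, the ball $B(v,t)$ has at least $34\cdot2^j$ points, and at least $32\cdot2^j$ of them lie outside $A_v$. Let $y$ be one of these. When $v$ moves, the center of the cluster of $y$ is at distance at least $\ell_v>2t$ from $v$, hence more than $t$ from $y$. So $D_j(y)>t$. It follows that
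\[
|U|\le\frac{|\{y:D_j(y)>t\}|}{32\cdot2^j}.
\]
Integrating over $t$ gives
\[
\sum_{v\in V_j}\left(\frac{\ell_v}2-f_j(v)\right)\le\frac{2^{-j}}{32}\sum_{y\in L}D_j(y).
\]
Summing over $j$ and using~\eqref{eq:drift}, we obtain $W/2-g\le W/8$.
\end{proof}

For the upper bound, we compare each center with the members of its cluster, at the price of their drift. Doing this at a single stage would cost too large a multiple of $W$. We therefore let each comparison serve eight consecutive stages.

\begin{claim}[Averaging over earlier stages]\label{claim:inner}
We have $8g\le2^7\cdot136\,\Lambda+2W$.
\end{claim}
\begin{proof}
Put $g_j=0$ and $D_j=0$ for $j<0$. We show that, for every $i\ge-7$,
\begin{equation}\label{eq:window}
g_i+g_{i+1}+\cdots+g_{i+7}\le2^{-i}\sum_{y\in L}\big(f_{i+7}(y)+D_{i-1}(y)\big).
\end{equation}
For $i<0$ this holds because the left side is at most $\sum_yf_{i+7}(y)$. Let $i\ge0$, and let $v\in V_j$ with $i\le j\le i+7$. At the moment when exactly the moves of the stages before $i$ have been made, $v$ is the center of a cluster $Q_v$ with $|Q_v|\ge2^i$. Every $y\in Q_v$ satisfies
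\[
f_j(v)\le f_{i+7}(v)\le f_{i+7}(y)+D_{i-1}(y).
\]
Hence $f_j(v)\le2^{-i}\sum_{y\in Q_v}(f_{i+7}(y)+D_{i-1}(y))$. For fixed $i$ the sets $Q_v$ are disjoint, so summing over $v$ proves~\eqref{eq:window}.

Now sum~\eqref{eq:window} over $i\ge-7$. The left side becomes $8g$. On the right, the terms $f_{i+7}$ contribute at most $2^7\cdot136\,\Lambda$ by~\eqref{eq:radii}, and the terms $D_{i-1}$ contribute at most $2W$ by~\eqref{eq:drift}.
\end{proof}

Claims~\ref{claim:outer} and~\ref{claim:inner} give $W\le2^7\cdot136\,\Lambda$. By Claim~\ref{claim:assembly},
\[
\Gamma_p(T^*)\le6\cdot2^7\cdot136\,p\Lambda\le2^{17}p\Lambda,
\]
which is part (c). If $\Gamma$ is central with constants $c$ and $p$, then (b) and (c) yield
\[
\frac{\Lambda}{40c}\le\min_T\Gamma(T)\le\Gamma(T^*)\le2^{17}cp\,\Lambda .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:al}}
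\label{sec:al}

Let $P(t)$ be the largest size of a subset of $L$ whose pairwise distances all exceed $t$, and let
\[
\mathcal E=\int_0^\infty(P(t)-1)\,dt .
\]
The integrand vanishes for $t\ge\Delta$. We compare average linkage with $\mathcal E$, and then $\mathcal E$ with $\Lambda$.

\begin{claim}[Average linkage and packings]\label{claim:packing}
We have $\Gamma_1(\TAL)\le20\,\mathcal E$.
\end{claim}
\begin{proof}
Let $h(s)=\db(s_-,s_+)$ for the internal vertices of $\TAL$, and let $h=0$ at the leaves. Since $\db(A\cup B,C)$ is a convex combination of $\db(A,C)$ and $\db(B,C)$, the merges occur in nondecreasing order of $h$. Let $\mathcal C_t$ be the partition reached after all merges with $h(s)\le t$. Distinct $A,B\in\mathcal C_t$ satisfy $\db(A,B)>t$, and
\[
\Gamma_1(\TAL)=\int_0^\infty(|\mathcal C_t|-1)\,dt .
\]

Let $\tau(A)=\frac52\db(A,A)$. Call $A\in\mathcal C_t$ \emph{tight} at time $t$ if $\tau(A)\le t$, and \emph{loose} otherwise. A tight cluster contains a point $c_A$ with $\db(\{c_A\},A)\le2t/5$. For distinct tight clusters $A$ and $B$, the triangle inequality gives
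\[
t<\db(A,B)\le\frac{4t}5+\ds(c_A,c_B).
\]
So at most $P(t/5)$ clusters are tight at time $t$.

Next we bound the total time that clusters spend loose. Write $\phi(A,t)=\max\{\tau(A)-t,0\}$. A cluster $A$ with parent $s$ belongs to $\mathcal C_t$ for $h(A)\le t<h(s)$. It is therefore loose for a duration of $\phi(A,h(A))-\phi(A,h(s))$. For the root the second term is absent, and for a leaf both terms vanish. Regrouping, the total is
\begin{equation}\label{eq:loose}
\sum_{s\in S_{\TAL}}\big[\phi(s,h(s))-\phi(s_-,h(s))-\phi(s_+,h(s))\big].
\end{equation}
With $\alpha=|s_-|/|s|$ and $\beta=1-\alpha$, we have $\tau(s)=\alpha^2\tau(s_-)+\beta^2\tau(s_+)+5\alpha\beta h(s)$. Hence
\begin{align*}
\tau(s)-h(s)&=\alpha^2\big(\tau(s_-)-h(s)\big)+\beta^2\big(\tau(s_+)-h(s)\big)+3\alpha\beta h(s)\\
&\le\phi(s_-,h(s))+\phi(s_+,h(s))+\tfrac34h(s).
\end{align*}
The last expression is nonnegative, so it also bounds $\phi(s,h(s))$. Thus~\eqref{eq:loose} is at most $\frac34\Gamma_1(\TAL)$, and
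\[
\Gamma_1(\TAL)\le\int_0^\infty(P(t/5)-1)\,dt+\tfrac34\Gamma_1(\TAL)=5\mathcal E+\tfrac34\Gamma_1(\TAL).\qedhere
\]
\end{proof}

\begin{claim}[Packings and nearest neighbors]\label{claim:entropy}
We have $\mathcal E\le8e\ln(8\ln\kappa)\,\Lambda$.
\end{claim}
\begin{proof}
Let $\varepsilon=1/(8\ln\kappa)$, which is less than $1/4$. Fix $r>0$ and $c\in L$, and write $b(u)=|B(c,u)|$. If $x\in B(c,r/2)$ and $d=\ds(c,x)$, then $|B(x,t)|\le b(d+t)$. The substitution $t=u-d+\varepsilon r$ gives
\[
\int_{\varepsilon r}^r\frac{dt}{|B(x,t)|}\ge\int_d^{r/2}\frac{du}{b(u+\varepsilon r)}.
\]
Summing over $x$,
\begin{equation}\label{eq:oneball}
\int_{\varepsilon r}^r\ \sum_{x\in B(c,r/2)}\frac{dt}{|B(x,t)|}\ge\int_{r/4}^{r/2}\frac{b(u)}{b(u+\varepsilon r)}\,du .
\end{equation}
The logarithm of this ratio telescopes:
\[
\int_{r/4}^{r/2}\ln\frac{b(u+\varepsilon r)}{b(u)}\,du
=\int_0^{\varepsilon r}\ln\frac{b(r/2+u)}{b(r/4+u)}\,du
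\le\varepsilon r\ln\frac{b(r)}{b(r/4)}\le2\varepsilon r\ln\kappa=\frac r4 .
\]
By Jensen's inequality, the right side of~\eqref{eq:oneball} is at least $r/(4e)$.

Now let $c$ range over $P(r)$ points with pairwise distances greater than $r$. The balls $B(c,r/2)$ are disjoint, so
\[
P(r)\le\frac{4e}r\int_{\varepsilon r}^rN(t)\,dt .
\]
Integrating over $0<r<\Delta$ and exchanging the integrals gives $\mathcal E\le4e\ln(1/\varepsilon)\int_0^\Delta N(t)\,dt$. We conclude by Claim~\ref{claim:integral}.
\end{proof}

Since $160e<435$ and $\Lambda\le\OPT$, Claims~\ref{claim:packing} and~\ref{claim:entropy} prove the upper bound in Theorem~\ref{thm:al}. It remains to give the example.

\begin{claim}[A matching example on the line]\label{claim:line}
Let $n\ge4$ and $m=\lfloor\log_2\log_2n\rfloor$. There are $n$ points on the line for which every execution has $\Gamma_1(\TAL)\ge(m/14)\,\OPT$.
\end{claim}
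\begin{proof}
Let $k=2^m$ and $\lambda=2+1/m$, so that $2^k\le n$ and $\lambda^m\le\sqrt e\,k$. For $0\le i<k$ with binary expansion $i=\sum_jb_j2^j$, put $z_i=\sum_jb_j\lambda^j$. Put also $z_k=2\lambda^m$. Since $\lambda>2$, induction on $l$ gives
\begin{equation}\label{eq:gaps}
\lambda^l-(\lambda^j+\cdots+\lambda^{l-1})>\lambda^j\qquad\text{for }l>j\ge0.
\end{equation}
In particular $z_{i+1}-z_i\ge1$ for all $i<k$, and $z_{k-1}<\lambda^m-1$. For $0\le i\le k$, let $X_i$ be a group of distinct points with mean $z_i$ and diameter at most $1/(4n)$. We take $|X_i|=2^i$ for $i<k$ and $|X_k|=n-2^k+1$. Note that if one set lies entirely to the left of another, then $\db$ between them is the difference of their means.

Average linkage first forms the groups. For $0\le j\le m$, a \emph{block of level $j$} is the union of the groups $X_i$ with $q2^j\le i<(q+1)2^j$, where $0\le q<2^{m-j}$. Its mean is $z_{q2^j}+\mu_j$ with $\mu_j$ independent of $q$, because the relative positions and relative sizes of its groups do not depend on $q$. For $j<m$, the two halves of a block of level $j+1$ are therefore at average distance $\lambda^j$. By~\eqref{eq:gaps}, any other two blocks of level $j$ are farther apart, and $X_k$ is at distance more than $\lambda^m$ from every block. These strict inequalities survive convex combinations. By induction on $j$, average linkage thus joins the halves of every block, level by level. Hence
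\[
\Gamma_1(\TAL)\ge\sum_{j=0}^{m-1}\frac k{2^{j+1}}\lambda^j\ge\frac{mk}2 .
\]

For comparison, form the groups at a total cost of at most $1/4$, and then add $X_1,\ldots,X_k$ to $X_0$ in this order. For $1\le i<k$, adding $X_i$ costs
\[
\sum_{q=0}^{i-1}\frac{2^{q+1}-1}{2^i-1}\,(z_{q+1}-z_q)\le\sum_{q=0}^{i-1}2^{q+1-i}(z_{q+1}-z_q).
\]
These costs sum to at most $2z_{k-1}$. Adding $X_k$ costs at most $z_k$. So $\OPT\le4\lambda^m\le7k$.
\end{proof}

\noindent This completes the proof of Theorem~\ref{thm:al}.\qed

\section{Proof of Theorem~\ref{thm:hard}}
\label{sec:hard}

We use two known results. First, there is $\gamma_0>0$ such that it is NP-hard to approximate the vertex cover number $\vc(H)$ of a cubic graph $H$ within a factor $1+\gamma_0$~\cite{AK00,CC06}. Second, for every $\varepsilon>0$ it is NP-hard to approximate the chromatic number $\chi(G)$ of an $n$-vertex graph within a factor $n^{1-\varepsilon}$~\cite{Zuc07}.

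We start with metrics. Let $G$ be a graph with $q$ vertices and at most $2q$ edges, and let $\cp(G)$ be the least number of cliques that partition its vertices. Fix an integer $m\ge2$ and put $\eta=m^{-3}$. Let $L$ consist of the vertices of $G$ together with $m^4q$ \emph{padding points}. For $x\ne y$, set $\ds(x,y)=1+w(x,y)$, where
\[
w(x,y)=\begin{cases}
-\eta&\text{if $x,y$ are adjacent vertices of $G$,}\\
1/2&\text{if $x,y$ are nonadjacent vertices of $G$,}\\
0&\text{if $x$ or $y$ is a padding point.}
\end{cases}
\]
All these distances lie in $[7/8,3/2]$, so $\ds$ is a metric.

\begin{claim}[The optimum encodes clique partitions]\label{claim:cliques}
We have
\[
\big|\OPT-(n-1)+\eta\,(q-\cp(G))\big|\le\frac{2\eta q}m .
\]
\end{claim}
\begin{proof}
For any $T$, the quantity $\Gamma_1(T)-(n-1)$ is the sum over $s\in S_T$ of the average of $w$ on $s_-\times s_+$. Call this average the \emph{excess} of $s$.

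For the upper bound, form each clique of an optimal partition, with total excess $-\eta(q-\cp(G))$. Form one cluster from the padding points, with excess $0$. Then add the cliques to that cluster one at a time. There are at most $q$ such merges, each with excess at most $q/(m^4q)=\eta/m$.

For the lower bound, take any $T$. If $|s|>m$, then $|s_-||s_+|\ge m$. Each edge of $G$ is separated at only one vertex, so the vertices with $|s|>m$ have total excess at least $-2\eta q/m$. The other vertices lie in the maximal subtrees with at most $m$ leaves, whose leaf sets partition $L$. A subtree containing only padding points has excess $0$. Consider one that contains $b\ge1$ vertices of $G$. Exactly $b-1$ of its internal vertices have vertices of $G$ in both children, so the negative values of $w$ contribute at least $-\eta(b-1)$ to its excess. If the $b$ vertices do not form a clique, then a nonadjacent pair contributes at least $\frac12\cdot\frac4{m^2}>\eta m$, and the excess of the subtree is nonnegative.

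Keep those vertex sets that are cliques, and break the others into singletons. This partitions $G$ into some number $c\ge\cp(G)$ of cliques, and the subtrees have total excess at least $-\eta(q-c)\ge-\eta(q-\cp(G))$.
\end{proof}

Given a cubic graph $H$, let $H'$ be obtained by subdividing each edge twice, and let $G$ be the line graph of $H'$. Then $G$ has maximum degree $3$ and has $q=3|E(H)|\le9\,\vc(H)$ vertices. Since $H'$ has no triangle, the cliques of $G$ are the sets of edges with a common endpoint. Subdividing one edge twice raises the vertex cover number by exactly one. Hence
\[
\cp(G)=\vc(H')=\vc(H)+|E(H)|.
\]
We have $\OPT\le3n/2\le3m^4q$, so a $(1+m^{-8})$-approximation determines $\OPT$ within $3\eta q/m$. By Claim~\ref{claim:cliques}, it determines $\vc(H)$ within $5q/m\le45\,\vc(H)/m$. Taking $m$ to be a large enough constant proves part (a).

For part (b), let $G$ be any graph on $L$. Set $\ds(x,y)=1$ on the edges of $G$, and $\ds(x,y)=1/n$ on all other pairs of distinct points. Forming the classes of an optimal coloring and then joining them shows that $\OPT\le1+(\chi(G)-1)=\chi(G)$.

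\begin{claim}[From hierarchies to colorings]\label{claim:coloring}
Given a hierarchy $T$ and a power of two $m$ with $2\le m\le n$, one can find in polynomial time a proper coloring of $G$ whose number of colors is at most
\[
\frac{2n}m+2\sqrt{m\,\Gamma_1(T)\,n\log_2n}.
\]
\end{claim}
\begin{proof}
For each integer $j$ with $\log_2m\le j\le\log_2n$, let class $j$ consist of the vertices of $T$ with size in $[2^j,2^{j+1})$. No vertex of class $j$ has two children of class $j$, so the class induces a union of paths. Their top clusters are disjoint, so there are at most $n/2^j$ of these paths. Write $j(R)$ for the class of such a path $R$. Over all classes there are at most $2n/m$ paths, and $\sum_R2^{j(R)}\le n\log_2n$.

A \emph{twig} is a cluster of size less than $m$ whose parent has size at least $m$. The twigs partition $L$. Let $U_R$ be the union of the twigs whose parent lies on $R$. Let $K_R$ be the contribution to $\Gamma_1(T)$ of the vertices on $R$ and in the subtrees of these twigs. Then $\sum_RK_R=\Gamma_1(T)$.

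Two points of $U_R$ are separated at a vertex $s$ that is either in the subtree of one of these twigs, or on $R$ with a twig as a child. In both cases $|s_-||s_+|\le m2^{j(R)+1}$. So $U_R$ spans at most $m2^{j(R)+1}K_R$ edges of $G$. Greedy coloring of a graph with $l$ edges uses at most $1+\sqrt{2l}$ colors, since every two color classes are joined by an edge. Color each $U_R$ greedily with its own palette. The total number of colors is at most
\[
\sum_R\left(1+2\sqrt{m\,2^{j(R)}K_R}\right),
\]
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

Suppose that $\Gamma_1(T)\le n^{1-\varepsilon}\OPT\le n^{1-\varepsilon}\chi(G)$, and take $m$ within a factor $2$ of $n^{\varepsilon/3}$. Claim~\ref{claim:coloring} then gives a coloring with $O(n^{1-\varepsilon/3}\sqrt{\log n})\,\chi(G)$ colors. For large $n$ this is at most $n^{1-\varepsilon/4}\chi(G)$. By~\cite{Zuc07}, such a $T$ cannot be found in polynomial time unless $\mathrm P=\mathrm{NP}$. This completes the proof of Theorem~\ref{thm:hard}.\qed

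\begin{thebibliography}{CKMM19}

\bibitem[AK00]{AK00}
P.~Alimonti and V.~Kann.
Some APX-completeness results for cubic graphs.
\emph{Theoret. Comput. Sci.}, 237:123--134, 2000.

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[CC06]{CC06}
M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a.
Complexity of approximating bounded variants of optimization problems.
\emph{Theoret. Comput. Sci.}, 354:320--338, 2006.

\bibitem[CCN19]{CCN19}
M.~Charikar, V.~Chatziafratis, and R.~Niazadeh.
Hierarchical clustering better than average-linkage.
In \emph{Proc. SODA}, 2019.

\bibitem[CKMM19]{CKMM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
Hierarchical clustering: objective functions and algorithms.
\emph{J. ACM}, 66(4), 2019.

\bibitem[CRT05]{CRT05}
B.~Chazelle, R.~Rubinfeld, and L.~Trevisan.
Approximating the minimum spanning tree weight in sublinear time.
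\emph{SIAM J. Comput.}, 34:1370--1379, 2005.

\bibitem[Das16]{Das16}
S.~Dasgupta.
A cost function for similarity-based hierarchical clustering.
In \emph{Proc. STOC}, 2016.

\bibitem[DL24]{DL24}
S.~Dasgupta and E.~Laber.
New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering.
arXiv:2405.00937, 2024.

\bibitem[FJ12]{FJ12}
S.~Fiorini and G.~Joret.
Approximating the balanced minimum evolution problem.
\emph{Oper. Res. Lett.}, 40:31--35, 2012.

\bibitem[GE05]{GE05}
A.~Goel and D.~Estrin.
Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk.
\emph{Algorithmica}, 43:5--15, 2005.

\bibitem[GMM00]{GMM00}
S.~Guha, A.~Meyerson, and K.~Munagala.
Hierarchical placement and network design problems.
In \emph{Proc. FOCS}, 2000.

\bibitem[Huf52]{Huf52}
D.~A. Huffman.
A method for the construction of minimum-redundancy codes.
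\emph{Proc. IRE}, 40:1098--1101, 1952.

\bibitem[KR02]{KR02}
D.~R. Karger and M.~Ruhl.
Finding nearest neighbors in growth-restricted metrics.
In \emph{Proc. STOC}, 2002.

\bibitem[LB24]{LB24}
E.~S. Laber and M.~Batista.
On the cohesion and separability of average-link for hierarchical agglomerative clustering.
arXiv:2411.05097, 2024.

\bibitem[MSW18]{MSW18}
V.~Moulton, A.~Spillner, and T.~Wu.
UPGMA and the normalized equidistant minimum evolution problem.
\emph{Theoret. Comput. Sci.}, 721:1--15, 2018.

\bibitem[Roc22]{Roc22}
S.~Roch.
Expanding the class of global objective functions for dissimilarity-based hierarchical clustering.
arXiv:2207.14375, 2022.

\bibitem[Sey95]{Sey95}
P.~D. Seymour.
Packing directed circuits fractionally.
\emph{Combinatorica}, 15:281--288, 1995.

\bibitem[Ste89]{Ste89}
J.~M. Steele.
Cost of sequential connection for points in space.
\emph{Oper. Res. Lett.}, 8:137--142, 1989.

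\bibitem[WM20]{WM20}
Y.~Wang and B.~Moseley.
An objective for hierarchical clustering in Euclidean space and its connection to bisecting $k$-means.
In \emph{Proc. AAAI}, 2020.

\bibitem[Zuc07]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory Comput.}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
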